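# Sequential tests of a market with bounded returns can enforce a limit law but not its ergodicity

Claude

*Autonomous unpublished manuscript*

**Summary:** Nonparametric portfolio theory assumes a stationary and ergodic market. We ask how much of this assumption can be enforced by a sequential test, that is, by an irrevocable alarm whose probability is at most $\alpha<1$ in every such market. For bounded returns we construct a test under which every path without an alarm has a limiting empirical law, and this law is a weak limit of its own ergodic components. In particular, every path whose limit law has finitely many components, but more than one, is detected. Ergodicity itself cannot be enforced: every test passes paths with non-ergodic limit laws, and these laws come arbitrarily close in total variation to any stationary law. Moreover, a bounded affine functional of the limit law can be estimated consistently on all paths passing some test if and only if it is weakly continuous. Unless one asset dominates, this excludes the optimal growth rate, the optimal mean-variance utility and the growth rate of the Markowitz-type strategy. The impossibility results hold for all tests and estimators when the market vectors take finitely many values (at least two), and for open alarm sets and continuous estimators otherwise.

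AMS subject classification: 62L10, 60G10, 91G10, 37A50

Key words and phrases: sequential testing, stationarity, ergodic decomposition, mean-variance investment, log-optimal investment

## 1 Introduction

The nonparametric theory of sequential investment rests on the hypothesis that the market vectors form a stationary and ergodic process. Under it, Algoet and Cover [2] identified the best growth rate. Algoet [1] and Györfi, Lugosi and Udina [6] attained this rate without knowing the law of the market. Ottucsák and Vajda [14] carried the programme over to the mean-variance criterion of Markowitz [11]. Before turning to data, they point out that the hypothesis comes with no known test, so that it has to be judged by the wealth the strategies produce.

We study this question for an investor who monitors one price path indefinitely and may at some point raise an alarm. In every stationary and ergodic market, the probability of ever doing so must be at most $\alpha$. What can be guaranteed about the paths on which there is no alarm?

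Two familiar objections do not settle the matter. Every finite record can occur in a periodic market, but it need not be likely in any stationary market. A mixture of ergodic laws cannot be told from its components on one path, but this only means that ergodicity must be read as a property of the path. In any stationary market, almost every path has limiting block frequencies, and the law they define is ergodic [15]. Shen and Wirjanto [21] develop this pathwise view for statistics. The paths with no limit law, or with a non-ergodic one, therefore form a set that is null in every stationary market. We ask whether one test can reject them all.

For bounded returns we obtain three answers. The second and third hold for all procedures on a finite set of market vectors, and for open alarm sets and continuous estimators in general.

1. A test can force the limit law to exist and to be a weak limit of its own ergodic components. It can also exclude all non-ergodic limit laws for which the ergodic theorem holds at a prescribed rate (Theorem 4.1).
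2. No test can force the limit law to be ergodic, as soon as there are two possible market vectors (Theorem 4.3).
3. A bounded affine functional can be estimated on all paths passing some test exactly when it is weakly continuous (Theorem 5.1).

The third answer applies to the benchmarks of portfolio theory. Unless one asset dominates, the almost sure convergence of a growth rate to the log-optimal or the Markowitz-type value cannot be turned into a guarantee on all passing paths. A one-sided mean-variance guarantee does survive (Theorem 5.3).

The mere existence of the limit law is essentially known to be enforceable. It follows from Bishop's upcrossing inequality [4], as used by V'yugin [22] for algorithmically random sequences. Kalikow and Weiss [9] and Hochman [7] give further inequalities of this kind. The closest work to our question is that of Hoyrup [8]. He studied whether a sequence that is random for a stationary law has an ergodic limit law, and proved that it does under additional hypotheses. Corollary 6.4 shows that this fails in general.

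Ruf, Larsson, Koolen and Ramdas [19] showed that, for composite hypotheses, an event can be null under every law and yet impossible to reject sequentially. Ramdas [18] characterizes sequential testability for i.i.d. models. A separate literature tests one family of ergodic laws against another, taking ergodicity for granted; see Ornstein and Weiss [13], Nobel [12], Ryabko [20] and Yao [23].

Section 2 fixes the market model, and Section 3 defines the benchmarks and the tests. Section 4 states the results on testing, and Section 5 those on estimation and investment. Section 6 gives four applications. All proofs are in Section 7.

## 2 Setup, the market model

There are $d$ assets. The price relatives of one period form a market vector in a compact set $\mathcal X\subset[a,1/a]^d$, where $0<a<1$. We assume that $\mathcal X$ has at least two points. A path is an element $x=(x_1,x_2,\dots)$ of $\Omega=\mathcal X^{\mathbb N}$, and $T$ is the left shift. A strategy chooses a portfolio $b_t=b_t(x_1^{t-1})$ in the simplex $\Delta_d$. Its average growth rate is

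$$W_n=\frac1n\sum_{t=1}^n\log\langle b_t,x_t\rangle .$$

Write $Pf=\int f\,dP$. Fix continuous functions $f_i:\Omega\to[0,1]$, each depending on finitely many coordinates, whose span is dense in $C(\Omega)$. The metric

$$\rho(P,Q)=\sum_{i\ge1}2^{-i}|Pf_i-Qf_i|$$

induces weak convergence, is at most $1$, and is convex in each argument. Topological terms for laws always refer to $\rho$.

Let $\mathcal M$ be the compact convex set of stationary laws. Its extreme points are the ergodic laws. A *periodic law* is the uniform distribution on the shifts of a periodic path. Periodic laws are ergodic and dense in $\mathcal M$, and the ergodic laws form a dense $G_\delta$ subset of $\mathcal M$ [16].

Put

$$\mu_n(x)=\frac1n\sum_{t=0}^{n-1}\delta_{T^tx},\qquad A_nF(x)=\frac1n\sum_{t=0}^{n-1}F(T^tx).$$

If $\mu_n(x)$ converges, its limit $Q_x\in\mathcal M$ is the *limit law* of $x$. If the random path $X$ has law $Q\in\mathcal M$, then almost surely $Q_X$ exists and is ergodic. The distribution of $Q_X$ is the *ergodic decomposition* of $Q$, and its barycentre is $Q$ [15].

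## 3 Benchmarks and sequential tests

### 3.1 The Markowitz-type and the log-optimal values

Fix a risk aversion $\lambda>0$. For a distribution $p$ of a market vector $Y$, let

$$U_\lambda(b,p)=\mathbb E_p\langle b,Y\rangle-\lambda\operatorname{Var}_p\langle b,Y\rangle .$$

The returns of two maximizers differ by a constant, since otherwise their average would be better. They then have equal variances, so the constant is zero. Hence all maximizers have the same value $w_\lambda(p)$ of $\mathbb E_p\log\langle b,Y\rangle$. By compactness, $w_\lambda$ is continuous.

Extend $Q\in\mathcal M$ to a two-sided process, and let $p_Q$ be the conditional distribution of $X_0$ given $X_{-\infty}^{-1}$. Define

$$W^*(Q)=\mathbb E\max_b\mathbb E_{p_Q}\log\langle b,Y\rangle,\qquad U^*_\lambda(Q)=\mathbb E\max_bU_\lambda(b,p_Q),\qquad W_\lambda(Q)=\mathbb E\,w_\lambda(p_Q).$$

These are the optimal growth rate, the optimal mean-variance utility, and the growth rate of the Markowitz-type portfolio computed from the infinite past.

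### 3.2 Sequential tests

A *test* is an open set $G\subset\Omega$. Its alarm time $\tau(x)$ is the least $n\ge1$ such that every path beginning with $x_1^n$ lies in $G$. Thus $G=\{\tau<\infty\}$, and each $\{\tau\le n\}$ is open by compactness. When $\mathcal X$ is finite, every stopping time defines a test.

A path *passes* if it lies outside $G$. The test has *level* $\alpha$ if $P(G)\le\alpha$ for every ergodic $P$. By the ergodic decomposition, the bound then holds for every $P\in\mathcal M$.

We also consider procedures that may change their verdict. Call $\mathcal A\subset\Omega$ *admissible* if it is a countable union of closed sets and $P(\mathcal A)>0$ for every ergodic $P$. The paths passing a test of level $\alpha<1$ form an admissible set. So do the paths eventually accepted by a sequence of verdicts with closed acceptance regions, provided that eventual acceptance has positive probability in every ergodic market.

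### 3.3 How ergodicity escapes a test: an intuitive argument

Fix a non-ergodic target law. Among the markets near it, consider those in which the test already raises almost as many false alarms as it can. Mix a small amount of one ergodic market of this kind into the others. The test cannot afford to reject all the paths of the added regime as well, so some of them survive.

Now repeat the argument for the surviving paths, with summable mixing weights. In the end one path survives every stage. It looks ergodic at infinitely many time scales, yet its limit law consists mostly of the target. Lemma 7.4 makes this precise.

## 4 Testing the model

Let $r=(r_n)$ be a positive sequence decreasing to zero. We say that $Q\in\mathcal M$ *has rate* $r$ if

$$\mathbb E_Q\,\rho(\mu_n(X),Q_X)=O(r_n).$$

By dominated convergence, every stationary law has some rate.

**Theorem 4.1** *For every $\alpha\in(0,1)$ and every rate $r$ there is a test of level $\alpha$ such that every passing path $x$ has the following properties.*

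*(i) The limit law $Q_x$ exists.*

*(ii) $Q_x$ belongs to the support of its own ergodic decomposition.*

*(iii) If $Q_x$ has rate $r$, then $Q_x$ is ergodic.*

**Remark 4.2** By (ii), $Q_x$ is ergodic whenever its decomposition is carried by a closed subset of $\mathcal M$ consisting of ergodic laws. One test therefore detects all non-ergodic limit laws with finitely many components, however slowly the components mix. It also detects all non-ergodic limit laws that are mixtures of i.i.d. laws. By (iii), any single non-ergodic limit law can be excluded as well.

The case left open by (ii) is a law whose components accumulate at the law itself. This case occurs for every test.

**Theorem 4.3** *(a) Let $\mathcal E$ be a set of ergodic laws that is dense in $\mathcal M$, and let $G$ be a test with $\sup_{P\in\mathcal E}P(G)<1$. For every $\nu\in\mathcal M$ and $\delta\in(0,1)$ there is a passing path $x$ with limit law*

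$$Q_x=w_0\nu+\sum_{j\ge1}w_j\pi_j,\qquad w_0\ge1-\delta,\quad w_j>0,\quad\pi_j\in\mathcal E,\quad\pi_j\to Q_x. \tag{4.1}$$

*If $\nu$ is not ergodic, neither is $Q_x$.*

*(b) Every admissible set contains a path whose limit law exists and is not ergodic.*

**Remark 4.4** For finite $\mathcal X$ one may take for $\mathcal E$ the Markov chains of finite order with positive transition probabilities. Controlling false alarms on these chains alone already makes ergodicity unenforceable. Taking $\nu$ to be a mixture of two such chains, we see that finite mixtures can all be detected, while countable mixtures cannot.

**Remark 4.5** The theorem concerns irrevocable alarms and verdicts that stabilize. It makes no claim about fixed-sample tests that keep a constant positive level and may reverse their verdict infinitely often.

## 5 Portfolio selection on the paths that pass a test

An *estimator* is a sequence of continuous functions $\Phi_n:\mathcal X^n\to\mathbb R$. For finite $\mathcal X$, continuity is no restriction.

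**Theorem 5.1** *For a bounded affine functional $\Phi:\mathcal M\to\mathbb R$, the following are equivalent.*

*(a) $\Phi$ is weakly continuous.*

*(b) For every $\alpha\in(0,1)$ there are a test of level $\alpha$ and an estimator such that every passing path $x$ has a limit law and $\Phi_n(x_1^n)\to\Phi(Q_x)$.*

*(c) There are an admissible set $\mathcal A$ and an estimator such that $\Phi_n(x_1^n)\to\Phi(Q_x)$ for every $x\in\mathcal A$ that has a limit law.*

For the estimation of bounded affine functionals, then, a test contributes nothing beyond the convergence of frequencies.

Say that asset $j$ *dominates* if $y^{(j)}=\max_iy^{(i)}$ for all $y\in\mathcal X$.

**Corollary 5.2** *Suppose that no asset dominates, and let $\Phi$ be $W^*$, $U_\lambda^*$ or $W_\lambda$. For every estimator, every admissible set contains a path $x$ with a limit law such that $\Phi_n(x_1^n)\not\to\Phi(Q_x)$.*

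For finite $\mathcal X$, the growth rate $W_n$ of any strategy is an estimator. Hence no strategy converges to $W^*(Q_x)$, or to $W_\lambda(Q_x)$, on all paths passing a test.

The next result shows what remains available. Its proof uses standard expert aggregation. Let the strategy announce a forecast $m_t\in[a,1/a]$ of its own return, and put

$$U_n=\frac1n\sum_{t=1}^n\Big(\langle b_t,x_t\rangle-\lambda\big(\langle b_t,x_t\rangle-m_t\big)^2\Big).$$

**Theorem 5.3** *For each $\lambda>0$ there is a strategy with forecasts such that*

$$\liminf_{n\to\infty}U_n\ge U_\lambda^*(Q_x)$$

*on every path $x$ that has a limit law. In every stationary and ergodic market $P$, the same strategy satisfies $U_n\to U^*_\lambda(P)$ and $W_n\to W_\lambda(P)$ almost surely.*

An investor who combines this strategy with Theorem 4.1 has a guarantee on every path in $\Omega$. Either the alarm sounds, or the realized utility is asymptotically at least the Markowitz-type optimum of the limit law.

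## 6 Applications

The first application places no topological condition on the test.

**Corollary 6.1 (Regime switching)** *Let $F_0\ne F_1$ be distributions on $\mathcal X$, and let $\alpha,\varepsilon\in(0,1)$. Consider any measurable, possibly randomized stopping rule that stops with probability at most $\alpha$ in every stationary and ergodic market.*

*There is a deterministic schedule $\sigma\in\{0,1\}^{\mathbb N}$ such that the market with independent $X_t\sim F_{\sigma_t}$ is stopped with probability at most $\alpha+\varepsilon$. Yet almost all its paths have the same non-ergodic limit law*

$$Q\ge(1-\varepsilon)\big(\tfrac12F_0^{\mathbb N}+\tfrac12F_1^{\mathbb N}\big).$$

*Some other test of level $\alpha$ stops this market with probability one.*

Let $\ell(x)=\log\max_jx_1^{(j)}$. Then $A_n\ell$ is the growth rate of a clairvoyant investor.

**Corollary 6.2 (Backtests)** *Let $\mathcal X$ be finite, and consider a strategy with $W_n-A_n\ell\to0$ on every periodic path. For every test of level $\alpha<1$, every $\nu\in\mathcal M$ and every $\delta\in(0,1)$, there is a passing path $x$ with*

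$$Q_x\ge(1-\delta)\nu\qquad\text{and}\qquad\limsup_{n\to\infty}W_n=Q_x\ell .$$

The kernel-based strategies of [6] and [14] satisfy the hypothesis. On a periodic path, an expert with a long window and a small radius finds only matches followed by the true next market vector.

For example, take cash and a stock whose price relative is $1/2$ or $3/2$. Let $\nu$ make the two values independent and equally likely, so that $W^*(\nu)=0$. Since $W^*$ is affine (see the proof of Corollary 5.2), some passing path has

$$W^*(Q_x)\le\delta\log\tfrac32,\qquad\limsup_{n\to\infty}W_n\ge\tfrac{1-\delta}2\log\tfrac32 .$$

Bounded returns are needed even for part (i) of Theorem 4.1.

**Corollary 6.3 (Unbounded returns)** *Let $Z=\{z_1,z_2,\dots\}$ be a set of market vectors with $\|z_k\|\to\infty$. Suppose that a stopping time is finite with probability at most $\alpha<1$ in every stationary and ergodic market on $Z$. For every $\delta\in(0,1)$ there is a path in $Z^{\mathbb N}$ that is never stopped, and on which every bounded set of market vectors has limiting frequency at most $\delta$.*

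The last application concerns randomness in the sense of uniform tests [3].

**Corollary 6.4 (Random sequences)** *There are a stationary law $P$ on $\{0,1\}^{\mathbb N}$ and a Martin-Löf $P$-random sequence whose limit law is not ergodic.*

We do not claim that $P$ can be taken computable.

## 7 Proofs

The proofs of Theorems 4.1, 4.3 and 5.1 use only that $\mathcal X$ is a compact metric space with at least two points. We often use that $P\mapsto P(K)$ is affine and upper semicontinuous when $K$ is closed.

The first lemma is the maximal ergodic theorem [17], applied to $F-s$ and to $s-F$.

**Lemma 7.1** *If $P\in\mathcal M$, $F\ge0$ is bounded and measurable, and $s>0$, then*

$$P\Big(\sup_kA_kF>s\Big)\le\frac{PF}{s},\qquad\int_{\{\inf_kA_kF<s\}}F\,dP\le s .$$

The next lemma reduces any level below one to an arbitrarily small level. It is in the spirit of Kučera's amplification of open sets [10] and of the exponential fluctuation bounds in [9].

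**Lemma 7.2** *Let $G$ be a test of level $\theta<1$. For every $k\ge1$ there is a test of level $\theta^k$ that contains every path all of whose shifts lie in $G$.*

**Proof.** Let $\tau$ be the alarm time of $G$. Put $G_1=G$ and

$$G_{k+1}=\{y\in G:\ T^ty\in G_k\text{ for }0\le t<\tau(y)\}\subset G_k .$$

These sets are open, because each $\{\tau\le n\}$ is open. By induction they contain every path all of whose shifts lie in $G$.

Let $P\in\mathcal M$ with $P(G_k)>0$. The first return map $S$ to $G_k$ preserves $P(\cdot\mid G_k)$. Let $\zeta(y)$ be the sequence of first coordinates of $y,Sy,S^2y,\dots$. Under $P(\cdot\mid G_k)$, this sequence is stationary.

If $y\in G_{k+1}$, then $S^ty=T^ty$ for $t<\tau(y)$. So $\zeta(y)$ begins with $y_1^{\tau(y)}$ and lies in $G$. Therefore $P(G_{k+1}\mid G_k)\le\theta$. ∎

The third lemma is a covering argument of the type used in [7, 9].

**Lemma 7.3** *Fix $Q_0\in\mathcal M$ and $s\in(0,1)$, and put $\varphi_n(y)=\rho(\mu_n(y),Q_0)$. The open set*

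$$E=\{y:\ \varphi_n(y)<s\text{ and }\varphi_N(y)>4s\text{ for some }n\ge1,\ N\ge n/s^2\}$$

*has level $1/(1+s)$.*

**Proof.** Let $E_M$ be the set obtained by also requiring $N\le M$. We claim that

$$E_M\subset\Big\{\sup_kA_k\mathbf 1_{E_M^c}>s\Big\}. \tag{7.1}$$

Suppose that $y\in E_M$ violates (7.1). Let $N\le M$ be the largest integer with $\varphi_N(y)>3s$.

Walk from $t=0$ towards $N$ as follows. If $T^ty\notin E_M$, advance by one. Otherwise choose witnesses $n_t,N_t$ for $T^ty\in E_M$. Advance by $n_t$ if $t+n_t\le N$, and stop if not. Stop also on reaching $N$.

Let $t$ be the final position. There are at most $sN$ steps of the first kind. On each step of the second kind, the empirical law is within $s$ of $Q_0$. Convexity and $\rho\le1$ give

$$3sN<N\varphi_N(y)\le sN+sN+(N-t).$$

So the walk stopped before $N$, and $n_t>N-t>sN$. Hence $N/s<N_t\le M$. Shifting by $t$ changes $\mu_{N_t}$ by at most $t/N_t<s$ in the metric $\rho$, so

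$$\varphi_{N_t}(y)>\varphi_{N_t}(T^ty)-s>3s .$$

This contradicts the maximality of $N$ and proves (7.1).

Lemma 7.1 now gives $P(E_M)\le(1-P(E_M))/s$. Rearrange and let $M\to\infty$. ∎

The following lemma is the main step in the impossibility results.

**Lemma 7.4** *Let $K\subset\Omega$ be a closed set of paths that all have limit laws. Let $\mathcal C\subset\mathcal M$ be convex, with $\inf_{P\in\mathcal C}P(K)>0$. Let $\mathcal E\subset\mathcal C$ be a set of ergodic laws that is dense in $\mathcal C$. For $\pi\in\mathcal E$ and $j\ge1$, let $H(\pi,j)$ be an open set with $\pi(K\setminus H(\pi,j))=0$.*

*Then for every $\nu\in\overline{\mathcal C}$ and $\delta\in(0,1)$ there are $\pi_j\in\mathcal E$ and a path*

$$x\in K\cap\bigcap_{j\ge1}H(\pi_j,j)$$

*satisfying (4.1).*

**Proof.** By the ergodic theorem we may shrink the open sets so that

$$H(\pi,j)\subset\bigcup_{n\ge j}\{y:\rho(\mu_n(y),\pi)<1/j\}. \tag{7.2}$$

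Put $\delta_j=\delta2^{-j}$. We construct decreasing closed sets $K_j$, laws $Q_j\in\mathcal M$, and convex sets $O_j$, relatively open in $\mathcal C$, such that

$$Q_j\in\overline{O_j}\qquad\text{and}\qquad\inf_{P\in O_j}P(K_j)>0. \tag{7.3}$$

Start with $K_1=K$, $Q_1=\nu$ and $O_1=\mathcal C$.

Given stage $j$, let

$$c=\lim_{\varepsilon\downarrow0}\ \inf\{P(K_j):P\in O_j,\ \rho(P,Q_j)<\varepsilon\}>0,\qquad\gamma=\delta_jc/4 .$$

The infima increase to $c$. Choose $\varepsilon\le1/j$ for which the infimum exceeds $c-\gamma$, and set

$$V=\{P\in O_j:\ \rho(P,Q_j)<\varepsilon,\ P(K_j)<c+\gamma\}.$$

This set is convex and relatively open in $\mathcal C$. Every smaller ball around $Q_j$ has infimum at most $c$, so $Q_j\in\overline V$. Moreover,

$$c-\gamma<P(K_j)<c+\gamma\qquad\text{for all }P\in V. \tag{7.4}$$

Choose $\pi_j\in V\cap\mathcal E$. The set $H(\pi_j,j)$ is an increasing union of open sets whose closures it contains. We can therefore choose an open $D$ with

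$$\overline D\subset H(\pi_j,j),\qquad\pi_j(K\setminus D)<\gamma .$$

Define

$$K_{j+1}=K_j\cap\overline D,\qquad Q_{j+1}=(1-\delta_j)Q_j+\delta_j\pi_j,$$

$$O_{j+1}=\{P\in V:\ P(K_j\setminus D)<(1-\delta_j)c+\gamma\}.$$

Since $K_j\setminus D$ is closed, $O_{j+1}$ is convex and relatively open in $\mathcal C$.

For $P\in V$, the mixture $P'=(1-\delta_j)P+\delta_j\pi_j$ lies in $V$. By (7.4),

$$P'(K_j\setminus D)<(1-\delta_j)(c+\gamma)+\delta_j\gamma=(1-\delta_j)c+\gamma .$$

Thus $P'\in O_{j+1}$. Letting $P\to Q_j$ within $V$ shows that $Q_{j+1}\in\overline{O_{j+1}}$.

For every $P\in O_{j+1}$, again by (7.4),

$$P(K_{j+1})\ge P(K_j)-P(K_j\setminus D)>\delta_jc-2\gamma=\delta_jc/2 .$$

So (7.3) holds at stage $j+1$.

The sets $K_j$ are nonempty, compact and decreasing, so they have a common point $x$. This point lies in $K$ and in every $H(\pi_j,j)$.

The laws $Q_j$ converge in total variation to $Q=w_0\nu+\sum_jw_j\pi_j$, where

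$$w_0=\prod_{i\ge1}(1-\delta_i)\ge1-\delta,\qquad w_j=\delta_j\prod_{i>j}(1-\delta_i).$$

Since $\rho(\pi_j,Q_j)<1/j$, we have $\pi_j\to Q$. By (7.2), a subsequence of $\mu_n(x)$ tends to $Q$. As $x$ has a limit law, $Q_x=Q$. ∎

**Proof of Theorem 4.1.** *Parts (i) and (ii).* Fix $Q_0$ and $s$ as in Lemma 7.3. Define the closed sets

$$C_n=\{y:\varphi_N(y)\le4s\text{ for all }N\ge n/s^2\},$$

and put

$$G(Q_0,s)=E\cup\bigcup_{n\ge1}\Big\{\varphi_n<s,\ \inf_kA_k\mathbf 1_{C_n}<s2^{-n-1}\Big\}.$$

This set is open, because $A_k\mathbf 1_{C_n}$ is upper semicontinuous. A path outside $E$ with $\varphi_n<s$ lies in $C_n$. Lemma 7.3 and the second inequality of Lemma 7.1 therefore give, for all $P\in\mathcal M$,

$$P(G(Q_0,s))\le\frac1{1+s}+\frac s2<1 .$$

Let $Q_0$ range over a countable dense subset of $\mathcal M$, and $s$ over the rationals in $(0,1)$. We show that if $x$ violates (i) or (ii), then all its shifts lie in one of the sets $G(Q_0,s)$. Note that the limit points of $\mu_n(x)$ are stationary and are the same for all shifts of $x$.

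If (i) fails, there are two limit points $P_1\ne P_2$. Choose $s$ and $Q_0$ with $\rho(P_1,P_2)>5s$ and $\rho(Q_0,P_1)<s$. Then every shift of $x$ lies in $E$.

If (i) holds and (ii) fails, write $Q=Q_x$. Choose $s$ and $Q_0$ with

$$Q\{\rho(Q_X,Q)\le5s\}=0,\qquad\rho(Q_0,Q)<s .$$

Then $Q(C_n)=0$ for every $n$. Since $C_n$ is closed, $A_k\mathbf 1_{C_n}\to0$ along every shift of $x$. Each shift also has $\varphi_n<s$ for large $n$, so it lies in $G(Q_0,s)$.

Apply Lemma 7.2 to these countably many tests, with levels summing to at most $\alpha/2$. The union of the resulting tests enforces (i) and (ii).

*Part (iii).* For a probability measure $P$ on $\Omega$, put

$$J_m(P)=\int\rho(\mu_m(y),P)\,P(dy).$$

This function is continuous on a compact space, hence uniformly continuous. For $Q\in\mathcal M$ we have $J_m(Q)\to\mathbb E_Q\,\rho(Q_X,Q)$, and the limit vanishes only if $Q$ is ergodic.

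Let $\varepsilon_1=1$ and $n_0=0$. Given $\varepsilon_j$, choose $n_j>n_{j-1}$ with $r_{n_j}\le8^{-j}\varepsilon_j$. Then choose $0<\varepsilon_{j+1}\le\varepsilon_j/2$ such that

$$\rho(P,P')\le2\varepsilon_{j+1}\ \Longrightarrow\ |J_{n_j}(P)-J_{n_j}(P')|\le2^{-j}. \tag{7.5}$$

Define continuous functions

$$F_j(y)=\frac{\rho(\mu_{n_j}(y),\mu_{n_{j+1}}(y))}{\varepsilon_j}+2^jJ_{n_j}(\mu_{n_{j+1}}(y)).$$

Add to the test the open set

$$\bigcup_{j\ge1}\Big\{F_j>1,\ \inf_kA_kF_j<\alpha2^{-j-1}\Big\},$$

which has level $\alpha/2$ by Lemma 7.1.

Let $x$ pass, and suppose that $Q=Q_x$ has rate $r$ with constant $C$. We have

$$J_m(\mu_N(y))=\frac1N\sum_{t<N}\rho(\mu_m(T^ty),\mu_N(y)).$$

Since $Q_{T^ty}=Q_y$, the triangle inequality bounds the $Q$-expectation of this quantity by $C(r_m+r_N)$. Likewise $\mathbb E_Q\,\rho(\mu_m,\mu_N)\le C(r_m+r_N)$. Thus $QF_j\le4C\cdot4^{-j}$.

As $A_kF_j(x)\to QF_j$ and $x$ passes, we get $F_j(x)\le1$ for all large $j$. For such $j$,

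$$\rho(\mu_{n_{j+1}}(x),Q)\le\sum_{i>j}\varepsilon_i\le2\varepsilon_{j+1},\qquad J_{n_j}(\mu_{n_{j+1}}(x))\le2^{-j}.$$

By (7.5), $J_{n_j}(Q)\le2^{1-j}$. So $Q$ is ergodic. ∎

**Proof of Theorem 4.3.** (a) Let $\alpha=\sup_{P\in\mathcal E}P(G)$. By lower semicontinuity, $P(G)\le\alpha$ on all of $\mathcal M$. Let $K$ consist of the paths passing both $G$ and a test from Theorem 4.1 of level $(1-\alpha)/2$. Then $P(K)\ge(1-\alpha)/2$ on $\mathcal M$. Apply Lemma 7.4 with $\mathcal C=\mathcal M$ and $H(\pi,j)=\Omega$.

If $Q_x$ is ergodic, it is an extreme point of $\mathcal M$, and (4.1) forces $\nu=Q_x$.

(b) Write the admissible set $\mathcal A$ as an increasing union of closed sets $L_N$. The closed sets $\{P\in\mathcal M:P(L_N)\ge1/N\}$ cover the dense $G_\delta$ set of ergodic laws. By Baire's theorem, one of them contains an open ball $O$ of $\mathcal M$.

Intersect the corresponding $L_N$ with the paths passing a test from Theorem 4.1 of level $1/(2N)$. This gives a closed set $K$ such that

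$$K\subset\mathcal A,\qquad\text{every path in }K\text{ has a limit law},\qquad\inf_{P\in O}P(K)>0. \tag{7.6}$$

The ball $O$ contains two distinct laws, and their midpoint $\nu$ is not ergodic. Apply Lemma 7.4 with $\mathcal C=O$, with $\mathcal E$ its ergodic members, and with $H(\pi,j)=\Omega$. ∎

**Proof of Theorem 5.1.** (a) ⇒ (b). Use the test of Theorem 4.1. Let $\Phi_n(x_1^n)$ be the value of $\Phi$ at the periodic law obtained by repeating $x_1^n$. This law depends continuously on $x_1^n$, and its distance from $\mu_n(x)$ tends to zero.

(b) ⇒ (c) is immediate.

(c) ⇒ (a). Take $K$ and $O$ as in (7.6). We first prove the following claim.

> (∗) Let $\mathcal C\subset O$ be a convex set in which its ergodic members are dense. For every $\nu\in\overline{\mathcal C}$ and $\varepsilon>0$ there is an ergodic $\pi\in\mathcal C$ with $\rho(\pi,\nu)<\varepsilon$ and $|\Phi(\pi)-\Phi(\nu)|<\varepsilon$.

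For ergodic $\pi\in\mathcal C$, the open set

$$H(\pi,j)=\bigcup_{n\ge j}\{y:|\Phi_n(y_1^n)-\Phi(\pi)|<1/j\}$$

contains every $y\in K$ with $Q_y=\pi$. So Lemma 7.4 applies, and gives a path $x\in K$ and laws $\pi_j\to Q_x$. Since $\Phi_n(x_1^n)\to\Phi(Q_x)$ and $x\in H(\pi_j,j)$, we also have $\Phi(\pi_j)\to\Phi(Q_x)$.

By (4.1), $Q_x=w_0\nu+(1-w_0)Q'$ for some $Q'\in\mathcal M$. Hence

$$\rho(Q_x,\nu)\le\delta,\qquad|\Phi(Q_x)-\Phi(\nu)|\le2\delta\sup|\Phi| .$$

Taking $\delta$ small and $j$ large proves (∗).

We use the claim twice. For real $v$, the set $\mathcal C_v=\{P\in O:\Phi(P)<v\}$ is convex. Applied to $O$, the claim shows that the ergodic members of $\mathcal C_v$ are dense in $\mathcal C_v$. It can therefore be applied to $\mathcal C_v$, and gives $\Phi\le v$ on $\overline{\mathcal C_v}$.

Since $v$ is arbitrary, $\Phi$ is lower semicontinuous on $O$. The same argument for $-\Phi$ shows that $\Phi$ is continuous on $O$.

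Finally, let $P_0$ be the centre of $O$, and let $t\in(0,1)$ be smaller than its radius. The map $P\mapsto(1-t)P_0+tP$ sends $\mathcal M$ continuously into $O$, and

$$\Phi(P)=\frac{\Phi((1-t)P_0+tP)-(1-t)\Phi(P_0)}{t}.$$

So $\Phi$ is continuous on $\mathcal M$. ∎

**Proof of Corollary 5.2.** The three functionals are bounded. To see that they are affine, let $Q=tQ_1+(1-t)Q_2$ with $0<t<1$, and pass to two-sided processes. The density $dQ_i/dQ$ is shift-invariant, so it is almost surely a function of $X_{-\infty}^{-1}$. Hence $p_Q$ is also a version of $p_{Q_i}$, and affinity follows.

Under a periodic law, $p_Q$ is a point mass. Therefore

$$U_\lambda^*(Q)=\mathbb E_Q\max_jX_1^{(j)},\qquad W^*(Q)=W_\lambda(Q)=Q\ell .$$

Periodic laws are dense. If one of the functionals were continuous, its identity would hold for every $Q\in\mathcal M$.

Take $Q$ i.i.d. with full support on $\mathcal X$. Since no asset dominates, every portfolio returns less than the best asset with positive probability. All three identities therefore fail at $Q$. Apply Theorem 5.1. ∎

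**Proof of Theorem 5.3.** On the compact convex set $\mathcal V=\Delta_d\times[a,1/a]$, the payoff

$$u((b,m),y)=\langle b,y\rangle-\lambda(\langle b,y\rangle-m)^2$$

is bounded, continuous, and concave in $(b,m)$. Also $\max_m\mathbb E_p\,u((b,m),Y)=U_\lambda(b,p)$.

As experts take, for every $k$, a countable uniformly dense family of continuous maps $\mathcal X^k\to\mathcal V$, applied to the last $k$ market vectors. Every measurable $\mathcal V$-valued function of the past is an $L^1(Q)$ limit of such maps. Hence the supremum of the experts' expected payoffs under $Q$ is $U_\lambda^*(Q)$.

During periods $2^i\le t<2^{i+1}$, run the exponentially weighted average of the first $i$ experts with learning rate $2^{-i/2}$. By [5, Theorem 2.2], its regret at any time in this block is $O(2^{i/2}(1+\log i))$. The total regret against each fixed expert is thus $o(n)$. On a path with limit law $Q$, each expert's average payoff converges to its $Q$-expectation. This proves the first assertion.

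Now let $P$ be ergodic, and let $p_t$ be the conditional distribution of $X_t$ given $X_{-\infty}^{t-1}$. Put

$$g_t=\max_bU_\lambda(b,p_t)-\mathbb E_{p_t}u((b_t,m_t),Y)\ge0 .$$

The ergodic theorem and the strong law for bounded martingale differences give

$$U_n+\frac1n\sum_{t\le n}g_t\to U_\lambda^*(P)\qquad\text{a.s.}$$

By the first assertion, $U_n\to U_\lambda^*(P)$ and $\frac1n\sum_{t\le n}g_t\to0$.

For every $\varepsilon>0$ there is $\eta>0$ such that, for all $b$ and $p$,

$$U_\lambda(b,p)\ge\max_{b'}U_\lambda(b',p)-\eta\ \Longrightarrow\ |\mathbb E_p\log\langle b,Y\rangle-w_\lambda(p)|\le\varepsilon .$$

Otherwise compactness would give a distribution with two maximizers of different expected log return. Since $b_t$ is within $g_t$ of optimal for $p_t$,

$$|\mathbb E_{p_t}\log\langle b_t,Y\rangle-w_\lambda(p_t)|\le\varepsilon+2\log(1/a)\,g_t/\eta .$$

Average over $t$, apply the same two limit theorems, and let $\varepsilon\to0$. This gives $W_n\to W_\lambda(P)$ almost surely. ∎

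**Proof of Corollary 6.1.** Let $P^\sigma=\bigotimes_tF_{\sigma_t}$, and let $R(\sigma)$ be the probability of stopping under $P^\sigma$. The probability of stopping by time $n$ depends only on $\sigma_1^n$, so $R$ is lower semicontinuous.

If $\pi$ is a stationary law of schedules, then $\int P^\sigma\pi(d\sigma)$ is stationary, so $\pi R\le\alpha$. By Markov's inequality, $\{R>\alpha+\varepsilon\}$ is a test on $\{0,1\}^{\mathbb N}$ of level $\alpha/(\alpha+\varepsilon)<1$.

Apply Theorem 4.3(a) with $\delta=\varepsilon$ and with $\nu$ uniform on the two constant schedules. We obtain $\sigma$ with $R(\sigma)\le\alpha+\varepsilon$ and $Q_\sigma\ge(1-\varepsilon)\nu$.

Apply the strong law for bounded finitely dependent variables to each $f_i$. It shows that $P^\sigma$-almost every path has the limit law $Q=\int P^{\sigma'}Q_\sigma(d\sigma')$. This law satisfies the stated inequality, so it is not an extreme point of $\mathcal M$. The last assertion is Theorem 4.1(iii), with $r$ a rate of $Q$. ∎

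**Proof of Corollary 6.2.** Take $K$ as in the proof of Theorem 4.3(a), and let $\mathcal E$ be the periodic laws. Apply Lemma 7.4 with $\mathcal C=\mathcal M$ and

$$H(\pi,j)=\bigcup_{n\ge j}\{|W_n-\pi\ell|<1/j\}.$$

Since $\pi_j\ell\to Q_x\ell$, a subsequence of $W_n$ tends to $Q_x\ell$. On the other hand, $W_n\le A_n\ell(x)\to Q_x\ell$. ∎

**Proof of Corollary 6.3.** Work on the compact alphabet $Z\cup\{\infty\}$. The paths that are never stopped form a relatively closed subset $L$ of $Z^{\mathbb N}$. Let $K$ be the part of $\overline L$ that passes a test from Theorem 4.1 of level $(1-\alpha)/2$.

Let $\mathcal C$ consist of the stationary laws carried by $Z^{\mathbb N}$. Then $P(K)\ge(1-\alpha)/2$ on $\mathcal C$. The periodic laws with values in $Z$ are dense in $\mathcal C$, and the point mass $\nu$ at $(\infty,\infty,\dots)$ lies in $\overline{\mathcal C}$.

Apply Lemma 7.4 with $H(\pi,j)=\{y:y_1,\dots,y_j\in Z\}$. The resulting path lies in $\overline L\cap Z^{\mathbb N}=L$, and $Q_x(X_1=\infty)\ge1-\delta$. Bounded subsets of $Z$ are finite, hence open and closed, and the claim follows. ∎

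**Proof of Corollary 6.4.** By [3], there is a jointly lower semicontinuous function $t(x,P)\ge0$ with $\int t(x,P)P(dx)\le1$, such that $x$ is $P$-random exactly when $t(x,P)<\infty$. The set

$$K=\{x:\ t(x,P)\le2\text{ for some }P\in\mathcal M\}$$

is the projection of a compact set, so it is closed. By Markov's inequality, $P(K)\ge1/2$ for every $P\in\mathcal M$. Apply Theorem 4.3(b). ∎

## References

[1] P. Algoet. Universal schemes for prediction, gambling and portfolio selection. *Ann. Probab.* 20, 901–941, 1992.

[2] P. Algoet and T. Cover. Asymptotic optimality and asymptotic equipartition properties of log-optimum investment. *Ann. Probab.* 16, 876–898, 1988.

[3] L. Bienvenu, P. Gács, M. Hoyrup, C. Rojas and A. Shen. Algorithmic tests and randomness with respect to a class of measures. *Proc. Steklov Inst. Math.* 274, 34–89, 2011.

[4] E. Bishop. An upcrossing inequality with applications. *Michigan Math. J.* 13, 1–13, 1966.

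[5] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.

[6] L. Györfi, G. Lugosi and F. Udina. Nonparametric kernel-based sequential investment strategies. *Math. Finance* 16, 337–357, 2006.

[7] M. Hochman. Upcrossing inequalities for stationary sequences and applications. *Ann. Probab.* 37, 2135–2149, 2009.

[8] M. Hoyrup. Computability of the ergodic decomposition. *Ann. Pure Appl. Logic* 164, 542–549, 2013.

[9] S. Kalikow and B. Weiss. Fluctuations of ergodic averages. *Illinois J. Math.* 43, 480–488, 1999.

[10] A. Kučera. Measure, $\Pi^0_1$-classes and complete extensions of PA. In *Recursion Theory Week*, Lecture Notes in Math. 1141, 245–259. Springer, 1985.

[11] H. Markowitz. Portfolio selection. *J. Finance* 7, 77–91, 1952.

[12] A. Nobel. Hypothesis testing for families of ergodic processes. *Bernoulli* 12, 251–269, 2006.

[13] D. Ornstein and B. Weiss. How sampling reveals a process. *Ann. Probab.* 18, 905–930, 1990.

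[14] Gy. Ottucsák and I. Vajda. An asymptotic analysis of the mean-variance portfolio selection. *Statistics & Decisions* 25, 2007.

[15] J. C. Oxtoby. Ergodic sets. *Bull. Amer. Math. Soc.* 58, 116–136, 1952.

[16] K. R. Parthasarathy. On the category of ergodic measures. *Illinois J. Math.* 5, 648–656, 1961.

[17] K. Petersen. *Ergodic Theory.* Cambridge University Press, 1983.

[18] A. Ramdas. A complete characterization of sequential testability and change detectability in i.i.d. models. arXiv:2609.05752, 2026.

[19] J. Ruf, M. Larsson, W. Koolen and A. Ramdas. A composite generalization of Ville's martingale theorem using e-processes. *Electron. J. Probab.* 28, 2023.

[20] D. Ryabko. *Asymptotic Nonparametric Statistical Analysis of Stationary Time Series.* Springer, 2019.

[21] Y. Shen and T. Wirjanto. Stationarity as a path property. *Probab. Math. Statist.* 39, 2019.

[22] V. V'yugin. Ergodic theorems for individual random sequences. *Theoret. Comput. Sci.* 207, 343–361, 1998.

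[23] S. Yao. Independence is not always consistently testable. arXiv:2608.07860, 2026.
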